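# Sharp Exponents of ln(C) for Proper Learning of Margin Multi-category Classifiers with Fat-Shattering Degree below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider margin classifiers with $C$ categories whose component classes have $\epsilon$-dimension at most $K\epsilon^{-d}$, with $0<d<2$. Their known guaranteed risks behave as $\sqrt{C/m}$ times a power of $\ln(C)$. We determine the best worst-case power achievable, for the expected excess truncated hinge risk, by an algorithm that returns a classifier of the class. For a fixed margin, and a sample size $m$ exceeding $C$ by a polylogarithmic factor, the exponent is $\frac12$ for arbitrary classes and $\frac12\max(0,1-\frac1d)$ for convex ones. Empirical risk minimization matches our lower bounds up to an arbitrarily small power of $\ln(C)$. For convex classes with $1\le d<2$, the Rademacher complexity can still be of order $\sqrt{C\ln(C)/m}$ or more, so no bound on it yields the optimal rate. For $d\ge2$, we prove lower bounds only.

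## 1 Introduction

How the risk of a margin classifier depends on the number $C$ of categories is usually studied through upper bounds on a Rademacher complexity. Suppose that the fat-shattering dimensions of the component classes grow polynomially with degree $d<2$. Improving on [1], Musayeva, Lauer and Guermeur [2] bounded this complexity by a multiple of $\sqrt{C/m}\,\ln^{d+1/2}(C)$, and later lowered the exponent to $(d+1)/2$ [3]. We ask how far this exponent can be lowered by any analysis of any *proper* algorithm, that is, one that selects a classifier in the given class. For the excess truncated hinge risk and $m$ large enough, the answer is $1/2$ in general. For convex classes it is $0$ if $d\le1$ and $(d-1)/(2d)$ if $1<d<2$.

Earlier work on logarithmic factors for maxima of many functions concerns capacity measures. The entropy bound of [4] was applied to this setting in [5, 6]. Lower bounds of order $C\ln(C)$ are known for the dimensions of unions and maxima [7, 6], and the sharp rate and scale of uniform convergence were recently obtained in [8]. These results do not limit algorithms, since multi-category learning can be easier than uniform convergence [9].

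The closest lower bound for algorithms that we know is that of [10]: in binary classification, proper learners lose a factor $\sqrt{\ln(1/\tau)}$ when the best error is $\tau$. One half of our construction is a product of copies of their example. For convex losses, [11] shows that empirical risk minimization beats uniform convergence. We also use linearization, but our loss is not convex. To our knowledge, the exponent for convex classes and the one-sided entropy bound behind it are new.

We now fix the framework, which is that of [2]. Let $C\ge3$ and $\mathcal Z=\mathcal X\times[\![1,C]\!]$, and consider an $m$-sample drawn from an unknown probability measure $P$ on $\mathcal Z$. The usual measurability conditions are assumed.

**Definition 1 (Margin functions and risks).** *Let $\mathcal G=\prod_{k=1}^C\mathcal G_k$ be a class of functions from $\mathcal X$ to $[-M,M]^C$, with $M\ge1$, and let $\gamma\in(0,1]$. For $g\in\mathcal G$, set*
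$$f_g(x,y)=\tfrac12\Big(g_y(x)-\max_{l\ne y}g_l(x)\Big),\qquad f_{g,\gamma}=\max(0,\min(\gamma,f_g)).$$
*The probability of error is $L(g)=P(f_g\le0)$. It is at most the margin risk, or truncated hinge risk, $L_\gamma(g)=1-\frac1\gamma\int f_{g,\gamma}\,dP$. The empirical margin risk is denoted by $L_{\gamma,m}(g)$.*

Points $x_1,\dots,x_n$ are $\epsilon$-shattered by a class $\mathcal H$ if there are thresholds $t_i$ such that, for each $s\in\{-1,1\}^n$, some $h\in\mathcal H$ satisfies $s_i(h(x_i)-t_i)\ge\epsilon$ for all $i$. The largest such $n$ is $\epsilon\text{-dim}(\mathcal H)$.

**Hypothesis 1.** *For given $d,K>0$, we have $\epsilon\text{-dim}(\mathcal G_k)\le K\epsilon^{-d}$ for all $k$ and all $\epsilon\in(0,M]$.*

A class satisfying Hypothesis 1 is called *admissible*. It is *convex* if every $\mathcal G_k$ is convex.

**Definition 2 (Minimax excess risk).** *With $\hat g$ ranging over all maps, possibly randomized, from $m$-samples to $\mathcal G$, let*
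$$\mathcal E_m(\mathcal G)=\inf_{\hat g}\sup_P\Big(\mathbb E L_\gamma(\hat g)-\inf_{g\in\mathcal G}L_\gamma(g)\Big).$$

Let $R_m(\mathcal F_{\mathcal G,\gamma})=\mathbb E\sup_{g}\frac1m\sum_i\sigma_if_{g,\gamma}(Z_i)$ be the Rademacher complexity, where the $\sigma_i$ are independent uniform signs. Symmetrization, applied to empirical risk minimization, gives
$$\mathcal E_m(\mathcal G)\le\frac2\gamma\sup_PR_m(\mathcal F_{\mathcal G,\gamma}).\tag{1}$$
Thus a lower bound on $\mathcal E_m$ also limits every improvement of the bound of [2].

We write $\Lambda=\ln(C)>1$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $d,K,M,\gamma$ and, where it appears, on a parameter $\kappa$. Shannon entropy $H$ and mutual information $I$ are measured in nats.

## 2 A family of hard classification problems

In the problems below, each category must choose one of $N$ symbols. It then spoils the margin of other categories at the points displaying that symbol. The best symbol is slightly rarer than the others, and finding it costs a factor $\ln(N)$. In a convex class, a category could hedge by spreading its weight over many symbols. We therefore add points that pay a small reward for not hedging. Hypothesis 1 limits this reward, and that limit produces the exponent $1-1/d$.

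Fix integers $b\in[\![1,C-1]\!]$, $N\ge32b$ and $v\ge1$, and reals $a\in(0,\gamma]$ and $\eta\in[0,a/2]$. Put $\mu=b/N$ and $n=\lceil16\ln N\rceil$. By Hoeffding's inequality and a union bound, there are $c_1,\dots,c_N\in\{-1,1\}^n$ with
$$\frac1n\sum_{i=1}^nc_j(i)c_{j'}(i)\le\frac12\qquad(j\ne j').\tag{2}$$
Let $A(y)=\{y+1,\dots,y+b\}$ modulo $C$. Then $y\notin A(y)$, and each category belongs to exactly $b$ of these sets.

The function $g_k$ is parameterized by probability vectors $p_{k,1},\dots,p_{k,v}$ on $[\![1,N]\!]$. There are two kinds of descriptions, in which $y\in[\![1,C]\!]$ and $r\in[\![1,v]\!]$.

- At a *conflict point* $x=(y,r,u)$, with $u\in[\![1,N]\!]^{A(y)}$, set $g_y(x)=a$ and $g_k(x)=a(2p_{k,r}(u_k)-1)$ for $k\in A(y)$. The other scores equal $-a$.
- At a *reward point* $x=(y,r,i,s)$, with $i\in[\![1,n]\!]$ and $s\in\{-1,1\}$, set $g_y(x)=2\eta s\sum_jp_{y,r}(j)c_j(i)$. The other scores equal $0$.

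This defines a convex product class $\mathcal G^{\eta}$ with values in $[-a,a]^C$. Let $\mathcal V\subset\mathcal G^0$ be the product class in which every $p_{k,r}$ is a point mass.

**Lemma 1.** *(a) The components of these classes have $\epsilon$-dimension zero for $\epsilon>a$. For $\epsilon\le a$,*
$$\epsilon\text{-dim}(\mathcal V_k)\le v,\qquad \epsilon\text{-dim}(\mathcal G^\eta_k)\le v\min(N,a/\epsilon)+2nv\,\mathbf 1_{\{\epsilon\le2\eta\}}.$$
*(b) If $\mathcal G=\mathcal V$, or if $\mathcal G=\mathcal G^\eta$ with $\eta=16a\mu$, then*
$$\mathcal E_m(\mathcal G)\ge\frac{a\mu}{16\gamma}\min\left(1,\sqrt{\frac{Cv\ln N}{\mu m}}\right).$$

*Proof.* (a) The first claim follows from the range of the functions. Now consider a set shattered by the $k$-th component class, and fix $r$. Its conflict points with index $r$ must satisfy $k\in A(y)$ and have distinct symbols $u_k$, so there are at most $N$ of them. Their thresholds are at least $-a+\epsilon$. The function realizing the all-positive pattern therefore has $p_{k,r}(u_k)\ge\epsilon/a$ at each of them. Hence there are at most $a/\epsilon$ of them, and at most one if $p_{k,r}$ is a point mass. A reward point can be shattered only if $y=k$ and $\epsilon\le2\eta$, and there are $2nv$ reward points with $y=k$.

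(b) Let $\tau=\frac12\min\big(1,\sqrt{Cv\ln(N)/(\mu m)}\big)$. For $j\in[\![1,N]\!]$, define a distribution $q_j$ by
$$q_j(j)=\frac{1-\tau}N,\qquad q_j(j')=\frac1N\Big(1+\frac\tau{N-1}\Big)\quad(j'\ne j).$$
All these masses are at most $2/N$.

For $\theta\in[\![1,N]\!]^{C\times v}$, define $P_\theta$ as follows. Draw $(y,r)$ uniformly, and let the label be $y$. With probability $1/2$, draw a conflict point with independent symbols $u_k\sim q_{\theta_{k,r}}$. Otherwise, draw a reward point with $(i,s)$ uniform. Writing $\operatorname{avg}$ for a uniform average, the function with parameter $p$ satisfies
$$\Phi(p):=\int f_{g,\gamma}\,dP_\theta=\frac a2\big(1-h(p)\big)+\frac\eta4\operatorname{avg}_{k,r,i}\Big|\sum_jp_{k,r}(j)c_j(i)\Big|,$$
where $h(p)=\operatorname{avg}_{y,r}\mathbb E\max_{k\in A(y)}p_{k,r}(u_k)$.

*Hedging does not help.* Let $J_{k,r}$ be a mode of $p_{k,r}$, and let $e_J$ be the parameter made of the point masses at these modes. Put $\rho_{k,r}=1-p_{k,r}(J_{k,r})$ and $\bar\rho=\operatorname{avg}_{k,r}\rho_{k,r}$. With $k$ ranging over $A(y)$,
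$$\max_kp_{k,r}(u_k)\ge\max_k\mathbf 1_{\{u_k=J_{k,r}\}}-\sum_k\rho_{k,r}\mathbf 1_{\{u_k=J_{k,r}\}}.$$
Therefore $h(p)\ge h(e_J)-2\mu\bar\rho$. On the other hand, the Cauchy–Schwarz inequality and (2) give
$$\Big(\operatorname{avg}_i\Big|\sum_jp_{k,r}(j)c_j(i)\Big|\Big)^2\le\frac12+\frac12\sum_jp_{k,r}(j)^2\le1-\frac{\rho_{k,r}}2.$$
So this average is at most $1-\rho_{k,r}/4$, whereas it equals $1$ for a point mass. Consequently,
$$\Phi(p)\le\Phi(e_J)+\Big(a\mu-\frac\eta{16}\Big)\bar\rho.$$
The last term vanishes in both cases of the lemma.

*Each wrong symbol has a cost.* We have
$$h(e_J)=1-\operatorname{avg}_{y,r}\prod_{k\in A(y)}\big(1-q_{\theta_{k,r}}(J_{k,r})\big).$$
Changing $J_{k,r}$ from $\theta_{k,r}$ to another symbol lowers the corresponding factor by at least $\tau/N$. The product of the other factors is at least $1-2\mu\ge1/2$. Changing one symbol at a time, we obtain
$$\Phi(e_\theta)-\Phi(p)\ge\frac{a\mu\tau}4\operatorname{avg}_{k,r}\mathbf 1_{\{J_{k,r}\ne\theta_{k,r}\}}.\tag{3}$$

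*Wrong symbols are frequent.* Draw $\theta$ uniformly, fix $(k,r)$, and condition on the other coordinates of $\theta$. Let $P_0$ be obtained from $P_\theta$ by replacing $q_{\theta_{k,r}}$ with the uniform distribution. The $\chi^2$-divergence of $q_j$ from the uniform distribution is $\tau^2/(N-1)$, so
$$\mathrm{KL}(P_\theta\|P_0)\le\frac b{2Cv}\cdot\frac{\tau^2}{N-1}\le\frac{\mu\tau^2}{Cv}.$$
The mutual information between $\theta_{k,r}$ and the sample is thus at most $m\mu\tau^2/(Cv)\le\frac14\ln N$. Since $N\ge32$, Fano's inequality shows that any algorithm has $J_{k,r}\ne\theta_{k,r}$ with probability at least $1-\frac14-\frac15>\frac12$. By (3), its expected excess margin risk, averaged over $\theta$, is at least $a\mu\tau/(8\gamma)$. $\square$

Under every $P_\theta$, the categories are equiprobable and the labels are noise-free.

## 3 A one-sided Sauer–Shelah lemma

To show that the construction is essentially optimal, we need two approximation results. The first rests on the following slightly weakened form of Inequality (1.4) in [4].

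*There are absolute constants $c,c'>0$ with the following property. Let $\kappa\in(0,1)$ and $t\in(0,1/2)$, and let $\mathcal H$ be a class of $[-1,1]$-valued functions on $n$ points. If $(c\kappa t)\text{-dim}(\mathcal H)\le w$ with $0<w\le n$, then every subset of $\mathcal H$ that is $t$-separated in the supremum norm has log-cardinality at most*
$$c'w\ln^{1+\kappa}\Big(\frac{e^2n}{wt}\Big).\tag{4}$$

An upper bound $w$ may replace the exact dimension because (4) increases with $w$ on $(0,n]$. Probabilistic extraction, as in [12], removes the dependency on $n$.

**Lemma 2.** *Let $\mathcal G$ be admissible and let $\nu$ be a finitely supported probability measure on $\mathcal X$. Let $\kappa\in(0,1)$, $a\in(0,M]$ and $\delta\in(0,1]$. Each $\mathcal G_k$ has a subset of log-cardinality*
$$\lesssim a^{-d}\ln^{1+\kappa}\Big(\frac{eM}{a\delta}\Big)$$
*that contains, for every $h\in\mathcal G_k$, an approximant $\tilde h$ with $\nu(|h-\tilde h|>a)\le\delta$.*

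*Proof.* Suppose that $h_1,\dots,h_N\in\mathcal G_k$, with $N\ge2$, satisfy $\nu(|h_i-h_j|>a)>\delta$ for all $i\ne j$. Draw $n=\lceil2\ln(N)/\delta\rceil\le4\ln(N)/\delta$ independent points from $\nu$. Since $\binom N2e^{-\delta n}<1$, some realization makes the functions $a$-separated in the supremum norm on these points.

Put $w=K(c\kappa a/3)^{-d}$ and $\xi=\ln(N)/w$. If $\xi>1$, then $w\le n$. Applying (4) to the functions $h_i/M$ with $t=a/(3M)$ gives
$$\xi\le c'\ln^{1+\kappa}\Big(\frac{12e^2M\xi}{a\delta}\Big).$$
In all cases, therefore, $\xi\lesssim\ln^{1+\kappa}(eM/(a\delta))$. A maximal family $h_1,\dots,h_N$ is the required subset. $\square$

Approximating all $C$ scores simultaneously calls for $\delta$ of order $1/C$, which costs a factor of about $\ln(C)$ in entropy. The next lemma avoids this factor by asking only that the margins do not decrease. We write $t_+=\max(t,0)$.

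**Lemma 3.** *Let $\mathcal G$ be convex and admissible, with $d\ge1$, and let $Q$ be a finitely supported probability measure on $\mathcal Z$. Let $G$ be a random element of $\mathcal G$ taking finitely many values. For each $\epsilon\in(0,1]$, there is a function $U$ of $G$ such that $\bar G=\mathbb E[G\mid U]$ belongs to $\mathcal G$ and*
$$H(U)\lesssim C\epsilon^{-d}\ln^4(e/\epsilon),\qquad\mathbb E\int(f_G-f_{\bar G})_+\,dQ\lesssim\epsilon.$$

*Proof.* We choose $U$ by the variational principle of Tao's entropy regularity lemma [13]. Let $Z\sim Q$ be independent of $G$, and put
$$B=\epsilon\lfloor f_G(Z)/\epsilon\rfloor,\qquad\lambda=C\epsilon^{-d}\ln^3(e/\epsilon).$$
Among the finitely many partitions of the range of $G$, let $U$ minimize $H(U)+\lambda H(B\mid U,Z)$. Comparison with a constant gives $H(U)\le\lambda\ln(2M/\epsilon+2)$, which is the entropy bound. Comparison with $(U,V)$, for any function $V$ of $G$, gives
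$$I(B;V\mid U,Z)\le H(V\mid U)/\lambda.\tag{5}$$
Convexity ensures that $\bar G\in\mathcal G$.

*Linearization.* For each value $u$ of $U$ and each $z=(x,y)$, let $l(u,z)$ be an index $l\ne y$ maximizing $\mathbb E[G_l(x)\mid U=u]$. Define
$$\phi^u_g(z)=\tfrac12\big(g_y(x)-g_{l(u,z)}(x)\big).$$
Then $f_g\le\phi^u_g$ for every $g$, and $f_{\bar G}=\mathbb E[\phi^U_G\mid U]$. Let $G'$ be a conditionally independent copy of $G$ given $U$, with $(G,G')$ independent of $Z$. By Jensen's inequality,
$$\mathbb E\big(f_G(Z)-f_{\bar G}(Z)\big)_+\le\int_0^{2M}\pi(t)\,dt,\qquad\pi(t):=\mathbb P\big(f_G(Z)-\phi^U_{G'}(Z)>t\big).\tag{6}$$

*Quantization.* Fix $t\in[2\epsilon,2M]$. For each $u$ and $k$, consider the measure on $\mathcal X$ given by
$$\nu_{u,k}(S)=Q\big\{z=(x,y):x\in S,\ k\in\{y,l(u,z)\}\big\}.$$
For fixed $u$, the total masses of these $C$ measures sum to $2$. This is why no factor $\ln(C)$ will appear.

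Apply Lemma 2 to $\mathcal G_k$ and the normalized $\nu_{u,k}$, with $\kappa=1/2$, $a=t/4$ and $\delta=\epsilon$. If $\nu_{u,k}=0$, use a single arbitrary approximant. For each $u$, this gives a map $g\mapsto\tilde g\in\mathcal G$ such that
$$Q\big(|\phi^u_g-\phi^u_{\tilde g}|>t/4\big)\le2\epsilon\qquad\text{for all }g\in\mathcal G.\tag{7}$$
Let $V$ and $V'$ be the images of $G$ and $G'$ under the map associated with $U$. Then
$$H(V\mid U)\lesssim Ct^{-d}\ln^2(e/\epsilon).\tag{8}$$

*Comparison of two laws.* Consider the events
$$E=\{B>\phi^U_V(Z)+t/4\},\qquad E'=\{B>\phi^U_{V'}(Z)+t/4\}.$$
Since $B\le f_G(Z)\le\phi^U_G(Z)$, (7) gives $\mathbb P(E)\le2\epsilon$. Since $B>f_G(Z)-t/2$, it also gives $\mathbb P(E')\ge\pi(t)-2\epsilon$.

Given $(U,Z)$, the variable $V'$ has the same law as $V$ and is independent of $B$. Hence $I(B;V\mid U,Z)$ is the Kullback–Leibler divergence of the law of $(U,Z,B,V)$ from that of $(U,Z,B,V')$. The Donsker–Varadhan inequality, with test function $-\mathbf 1_E$, yields
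$$I(B;V\mid U,Z)\ge-\mathbb P(E)-\ln\big(1-(1-e^{-1})\mathbb P(E')\big)\ge\tfrac12\mathbb P(E')-\mathbb P(E).$$
Together with (5) and (8), this gives
$$\pi(t)\le6\epsilon+\frac{2H(V\mid U)}\lambda\lesssim\epsilon+\frac{(\epsilon/t)^d}{\ln(e/\epsilon)}.$$
As $d\ge1$, we have $\int_{2\epsilon}^{2M}(\epsilon/t)^d\,dt\le\epsilon\ln(M/\epsilon)$. Bounding $\pi$ by $1$ on $[0,2\epsilon]$ in (6) completes the proof. $\square$

## 4 Optimal dependency on the number of categories

We start with the lower bounds, which hold for every $d>0$. Let $\bar d=\max(2,d)$ and
$$\alpha(d)=\begin{cases}0,&\text{if }0<d\le1,\\1-1/d,&\text{if }1<d\le2,\\1/d,&\text{if }d>2.\end{cases}$$

**Theorem 1.** *Fix $d,K>0$, $M\ge1$ and $\gamma\in(0,1]$. Let $C\ge3$ and $m\ge C\ln^2(C)$.*

*(i) Some admissible class satisfies*
$$\mathcal E_m(\mathcal G)\gtrsim\Big(\frac{C\ln(C)}m\Big)^{1/\bar d}.$$
*If $d\le2$ and $K\ge\gamma^d$, it can be chosen so that $L_\gamma$ coincides with the probability of error $L$.*

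*(ii) Some convex admissible class satisfies*
$$\mathcal E_m(\mathcal G)\gtrsim\Big(\frac{C\ln^{\alpha(d)}(C)}m\Big)^{1/\bar d}.$$

*(iii) If $d\ge1$, some convex admissible class satisfies*
$$\sup_PR_m(\mathcal F_{\mathcal G,\gamma})\gtrsim\Big(\frac{C\ln(C)}m\Big)^{1/\bar d}.$$

*Proof.* Let $\xi=\mu m/(C\ln N)$. For each choice of $(b,N)$ below, the assumption on $m$ gives $\xi\gtrsim1$. Take $v=1$ if $d\le2$, and $v=\lceil\xi\rceil$ otherwise. Take $a=a_0v^{-1/d}$, where $a_0\le\gamma$ is a constant. The bound of Lemma 1(b) is then
$$\gtrsim\mu\,\xi^{-1/\bar d}=\Big(\frac{C\mu^{\bar d-1}\ln N}m\Big)^{1/\bar d}.\tag{9}$$
Admissibility will follow from Lemma 1(a) and the identity $v(a/\epsilon)^d=a_0^d\epsilon^{-d}$.

(i) Take $\mathcal V$ with $b=C-1$, $N=32b$ and $a_0=\min(\gamma,K^{1/d})$. This class is admissible, and (9) is the claimed bound. If $d\le2$ and $K\ge\gamma^d$, then $a=\gamma$. Every margin is then either nonpositive or equal to $\gamma$, so $L=L_\gamma$.

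(ii) Use $\mathcal G^\eta$ with $\eta=16a\mu$. For $d<1$, take $b=1$ and $N=32$. The dimensions are bounded by an absolute constant and vanish for $\epsilon>a_0$. The class is thus admissible for small $a_0$, and (9) applies.

For $d\ge1$, take $b=C-1$ and $N=32b\lceil\Lambda^{1/d}\rceil$. Then $\mu$ is of order $\Lambda^{-1/d}$, both $n$ and $\ln N$ are of order $\Lambda$, and $2\eta\le a\Lambda^{-1/d}$. For $\epsilon\le a$, we have $va/\epsilon\le v(a/\epsilon)^d$. For $\epsilon\le2\eta$, we have $2nv\lesssim v\Lambda\le v(a/\epsilon)^d$. The class is therefore admissible for small $a_0$. Inside the parentheses of (9), the exponent of $\Lambda$ is $1-(\bar d-1)/d=\alpha(d)$.

(iii) With the parameters of (i), the convex class $\mathcal G^0$ is admissible when $d\ge1$. It contains $\mathcal V$, so the claim follows from (i) and (1). $\square$

For $d<2$, empirical risk minimization nearly attains the first two bounds.

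**Theorem 2.** *Let $0<d<2$ and $\kappa\in(0,1)$, and let $\mathcal G$ be admissible. Let $\hat g$ be any map from $m$-samples to $\mathcal G$ with $L_{\gamma,m}(\hat g)\le\inf_{\mathcal G}L_{\gamma,m}+1/m$. For every $P$, both $\mathbb E[L_\gamma(\hat g)-L_{\gamma,m}(\hat g)]$ and $\mathbb EL_\gamma(\hat g)-\inf_{\mathcal G}L_\gamma$ are*
$$\lesssim\sqrt{\frac Cm}\times\begin{cases}\ln^{\frac12+\kappa}(C),&\text{in all cases},\\[2pt]\ln^{\frac{\alpha(d)}2+\kappa}(C),&\text{if }\mathcal G\text{ is convex and }m\ge C\ln^\beta(C),\end{cases}$$
*where $\beta=14/(2-\max(1,d))$.*

The first line is what results from inserting [4] in the chaining, as in [5, 6], and we do not claim it as new. We prove it because the second line uses it.

*Proof.* We work on a double sample, as in [14], and chain along Shannon entropies, as in [15].

*Step 1: reduction to a double sample.* Draw independent points $Z_{i,s}\sim P$ for $i\in[\![1,m]\!]$ and $s\in\{-1,1\}$. Let $Q$ be their empirical measure, write $Qh=\int h\,dQ$, and let $\|\cdot\|_p$ be the norm of $L_p(Q)$. For independent uniform signs $\sigma_i$, let $G$ be the output of $\hat g$ on $(Z_{i,\sigma_i})_i$, and let $F=f_{G,\gamma}$. Define
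$$\Delta(h)=\frac1{2m}\sum_{i=1}^m\sigma_i\big(h(Z_{i,1})-h(Z_{i,-1})\big),\qquad\omega=\mathbb E_\sigma\Delta(F)+\frac1m.$$
The mean of $h$ is $Qh+\Delta(h)$ on the training points and $Qh-\Delta(h)$ on the others. Therefore
$$\mathbb E[L_\gamma(\hat g)-L_{\gamma,m}(\hat g)]=\frac2\gamma\,\mathbb E\Delta(F).$$
Moreover, $\mathbb EL_{\gamma,m}(\hat g)\le\inf L_\gamma+1/m$. Both quantities in the theorem are thus at most $2\mathbb E\omega/\gamma$.

It suffices to bound $\omega$ for a fixed double sample, so from now on expectations are over $\sigma$ only. Averaging the defining inequality of $\hat g$ over $\sigma$ gives
$$Qf_{g,\gamma}\le\mathbb E\,QF+\omega\qquad\text{for all }g\in\mathcal G.\tag{10}$$
In particular, $\omega\ge0$.

*Step 2: chaining.* For fixed $h$, the variable $\Delta(h)$ is sub-Gaussian with variance factor $\|h\|_2^2/m$. Conditionally on an event of probability $q$, its mean is therefore at most $\|h\|_2\sqrt{2\ln(1/q)/m}$. If $T$ is a function of $\sigma$ and $h_T$ is determined by $T$, the Cauchy–Schwarz inequality gives
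$$\mathbb E\Delta(h_T)\le\sqrt{2H(T)\,\mathbb E\|h_T\|_2^2/m}.$$
Given functions $T_1,T_2,\dots$ of $\sigma$, put $F_0=\mathbb EF$, $F_j=\mathbb E[F\mid T_1,\dots,T_j]$ and $D_j=\mathbb E\|F-F_j\|_2^2$. We have $D_0\le1$, $\mathbb E\Delta(F_0)=0$ and $\mathbb E\|F_{j+1}-F_j\|_2^2\le D_j$. Whenever $D_j\to0$, it follows that
$$\omega\le\frac1m+\sum_{j\ge0}\sqrt{\frac{2D_j\,H(T_1,\dots,T_{j+1})}m}.\tag{11}$$

Let $\epsilon_j=2^{-j}$, and let $a_j\in[\epsilon_j,1]$ be chosen below. For $j\ge1$, apply Lemma 2 to every component of $G$, using the marginal of $Q$ on $\mathcal X$, accuracy $a_j$ and $\delta=\epsilon_j^2/C$. Let $S_j\in\mathcal G$ be the resulting approximant and let $\tilde F_j=f_{S_j,\gamma}$. Then
$$Q(|F-\tilde F_j|>a_j)\le\epsilon_j^2,\qquad H(S_j)\lesssim Ca_j^{-d}\Lambda^{1+\kappa}j^2.\tag{12}$$

*Step 3: arbitrary classes.* Take $a_j=\epsilon_j$ and $T_j=S_j$. Then $D_j\le2\epsilon_j^2$. Since $d<2$, the series (11) converges, and
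$$\omega\lesssim\sqrt{C\Lambda^{1+\kappa}/m}.\tag{13}$$
This proves the first line.

*Step 4: convex classes.* A class that is admissible for some $d<1$ is admissible for $d=1$, with constant $KM^{1-d}$. We may thus assume $1\le d<2$.

Take $a_j=\min(1,\epsilon_j\Lambda^{1/d})$. When $a_j=1$, take instead $S_j$ constant and $\tilde F_j=0$, so that (12) holds with zero entropy. For every $j\ge1$, we then have $H(S_j)\lesssim C\Lambda^\kappa2^{jd}j^2$. Let $U_j$ and $\bar G_j$ be given by Lemma 3 with $\epsilon=\epsilon_j$, and take $T_j=(S_j,U_j)$. Then
$$H(T_1,\dots,T_{j+1})\lesssim C\Lambda^\kappa2^{jd}(j+1)^4.\tag{14}$$

Near-optimality of $G$ now turns the one-sided approximation into a two-sided one. Let $\bar F_j=f_{\bar G_j,\gamma}$. Truncation is nondecreasing and $1$-Lipschitz, so Lemma 3 gives $\mathbb E\,Q(F-\bar F_j)_+\lesssim\epsilon_j$. Since $\bar G_j\in\mathcal G$, (10) applies to each of its values. Hence
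$$\mathbb E\|F-\bar F_j\|_1=2\,\mathbb E\,Q(F-\bar F_j)_++\mathbb E\,Q(\bar F_j-F)\lesssim\epsilon_j+\omega.$$

Let $F_j^*$ be the pointwise projection of $\bar F_j$ onto $[\tilde F_j-a_j,\tilde F_j+a_j]$. This function is determined by $T_j$ and takes its values in $[0,1]$. Wherever $|F-\tilde F_j|\le a_j$, we have $|F-F_j^*|\le\min(2a_j,|F-\bar F_j|)$. By (12), and because conditional expectation minimizes the mean squared error,
$$D_j\le\min\big(4a_j^2,\ 2a_j\mathbb E\|F-\bar F_j\|_1\big)+\epsilon_j^2\lesssim a_j\epsilon_j+a_j\min(a_j,\omega).$$
The final bound also holds for $j=0$, with $a_0=1$. Substituting it and (14) in (11) gives $\omega\lesssim\sqrt{C\Lambda^\kappa/m}\,(\Sigma_1+\Sigma_2)$, where
$$\Sigma_1=\sum_{j\ge0}(j+1)^22^{jd/2}\sqrt{a_j\epsilon_j},\qquad\Sigma_2=\sum_{j\ge0}(j+1)^22^{jd/2}\sqrt{a_j\min(a_j,\omega)}.$$

To bound $\Sigma_1$, let $j_0=\log_2(\Lambda)/d$. For $j\le j_0$, the factor $2^{jd/2}\sqrt{a_j\epsilon_j}$ equals $2^{j(d-1)/2}\le\Lambda^{\alpha(d)/2}$. For $j>j_0$, it equals $\Lambda^{\alpha(d)/2}2^{-(j-j_0)(1-d/2)}$. Thus
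$$\Sigma_1\lesssim(1+j_0)^3\Lambda^{\alpha(d)/2}\lesssim\Lambda^{(\alpha(d)+\kappa)/2}.$$

To bound $\Sigma_2$, let $\zeta=(2-d)/4$. We have
$$\sqrt{a_j\min(a_j,\omega)}\le a_j^{1-\zeta}\omega^\zeta\le\Lambda\,2^{-j(1-\zeta)}\omega^\zeta.$$
Since $1-\zeta-d/2=\zeta>0$, this gives $\Sigma_2\lesssim\Lambda\omega^\zeta$. Altogether,
$$\omega\lesssim\sqrt{C/m}\,\big(\Lambda^{\alpha(d)/2+\kappa}+\Lambda^{3/2}\omega^\zeta\big).$$
Finally, $\beta\ge2+3/\zeta$. For $m\ge C\Lambda^\beta$, (13) therefore gives $\omega\lesssim\Lambda\sqrt{C/m}\le\Lambda^{-3/(2\zeta)}$, so that $\Lambda^{3/2}\omega^\zeta\lesssim1$. $\square$

Combining the two theorems identifies the exponents.

**Corollary 1.** *Let $0<d<2$, $\kappa\in(0,1)$ and $m\ge C\ln^\beta(C)$. With suprema taken over admissible classes on arbitrary description spaces,*
$$\ln^{\frac12}(C)\lesssim\sqrt{\frac mC}\,\sup_{\mathcal G}\mathcal E_m(\mathcal G)\lesssim\ln^{\frac12+\kappa}(C),$$
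$$\ln^{\frac{\alpha(d)}2}(C)\lesssim\sqrt{\frac mC}\,\sup_{\mathcal G\text{ convex}}\mathcal E_m(\mathcal G)\lesssim\ln^{\frac{\alpha(d)}2+\kappa}(C).$$

For example, take $d=3/2$. The exponent of $\ln(C)$ is $2$ in [2] and $5/4$ in [3]. By Theorem 1, no bound on the Rademacher complexity can bring it below $1/2$, even for convex classes. Yet for convex classes, empirical risk minimization attains every exponent above $1/6$, and no proper algorithm attains one below $1/6$.

## 5 Conclusion and future work

For $0<d<2$ and $m\ge C\ln^\beta(C)$, we have determined the critical exponent of $\ln(C)$ in the worst-case excess margin risk of proper algorithms. Under Hypothesis 1 alone, it is $1/2$. Convexity lowers it to $\frac12\max(0,1-1/d)$. When $d\ge1$, this gain is invisible to the Rademacher complexity, because it comes from the near-optimality of the selected classifier.

Three questions remain. First, our upper bounds contain the factor $\ln^\kappa(C)$, which we have not removed. Second, for $d\ge2$ we do not know whether the convex lower bound of Theorem 1 is attained. Third, our hard classes use different component classes for different categories, and we do not know whether the same exponents hold when all the $\mathcal G_k$ coincide.
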